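# Learning the Latent Theme Dictionary Model in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Process data record the actions of examinees in temporal order. The latent theme dictionary model explains such records by an unknown dictionary of action patterns, used with probabilities that depend on a latent class. Its existing theory is asymptotic, restricts how patterns overlap and how classes differ, and gives no guarantee for any algorithm. We prove that the model can be learned from polynomially many examinees in polynomial time, for a bounded number of classes and pattern probabilities bounded away from one. The only assumption on the structure of the dictionary is that no event occurs twice within a pattern. Patterns may overlap and nest arbitrarily, and both patterns and sentences may be long. Two lower bounds explain why this is possible. If patterns may repeat events, a dictionary of size $v$ can require $\exp(c\sqrt v)$ examinees. If the order of events is discarded, $v^{c\log v}$ examinees can be required even without repeats.

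## 1. Introduction

*Process data* are the time-stamped actions that examinees leave when they work on computer-based items. A basic aim of their analysis is to find the short routines from which solutions are assembled, and the groups of examinees who use them. Frequent $n$-grams (He and von Davier, 2016) and predictive segmentation (Wang et al., 2022) are useful exploratory tools. However, a frequent string may be a routine, a fragment of one, or an accidental junction of two. Separating these cases calls for a generative model.

Dictionary models serve this purpose in language (Deligne and Bimbot, 1995), genomics (Bussemaker et al., 2000) and association analysis (Deng et al., 2014). Fang and Ying (2020) introduced the latent theme dictionary model (LTDM), which has ordered patterns, latent classes and gap times. They proved identifiability and consistency of the maximum likelihood estimator under four conditions, labelled A1, A2, C1 and C2. Their consistency argument waits until every possible sentence has been observed, which can take exponentially many examinees. They also list the lack of a convergence guarantee for their algorithm as an open limitation. It has therefore remained unclear whether the dictionary can be found with a feasible amount of data and computation.

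Guarantees for neighboring problems do not answer this question. Decompounding (Buchmann and Grübel, 2003) inverts a Poisson random sum by normalizing with the probability of an empty sum, and the corresponding probability is exponentially small when sentences are long. Algorithms for sums of independent integer variables (Diakonikolas et al., 2016; De et al., 2018) estimate the law of the sum and need not recover its summands. Blum and Ravichandran (2024) recover strings in a different model, under a condition that limits the substrings they share.

This paper gives a polynomial-time algorithm for the LTDM that retains only Condition A2, which says that the events within a pattern are distinct. The main difficulty is that a long sentence is a sample of patterns *without replacement*. The renewal equation for independent words then fails by a term as large as the parameter of interest. We measure this term by comparing the two ends of a sentence. We then show that the resulting recursion amplifies errors only logarithmically, however deeply the patterns are nested.

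Several ingredients are borrowed. The treatment of short sentences is a matrix version of decompounding. Classes are separated by the method of moments for grouped samples (Lindsay, 1989; Rabani et al., 2014). The first lower bound uses the Fourier covering idea of Diakonikolas et al. (2016), and the second uses the familiar contrast between even and odd subsets. To our knowledge, the two-ended recursion and its analysis are new.

Section 2 recalls the model, Section 3 states the results, and Section 4 describes the algorithm. Section 5 discusses what remains open. The appendices contain the correction terms and all proofs.

## 2. Latent Theme Dictionary Model

A *pattern* is a nonempty string of events, and the *dictionary* $\mathcal D$ is a finite set of patterns. An examinee belongs to class $j\in\{1,\dots,J\}$ with probability $\pi_j$ and produces $K$ sentences. The number $K$ is independent of the class and of the sentences. Fang and Ying take it to be Poisson with mean $\kappa$.

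Given the class, sentences are independent. To form a sentence $E$, each $w\in\mathcal D$ is selected independently with probability $\theta_{jw}$, and the selected patterns are concatenated in uniformly random order. The gap time before each event is an independent exponential variable with rate $\lambda_j$. We put $\theta_{jw}=0$ for $w\notin\mathcal D$.

As in Fang and Ying (2020), the sentences are observed, including empty ones. Pattern boundaries and classes are not observed. We call a string *repeat-free* if its events are distinct, and we keep their name for the following condition.

**A2.** Every pattern in $\mathcal D$ is repeat-free.

Condition A2 concerns single patterns. An event may belong to many patterns and may occur many times in a sentence.

Throughout, $C$ and $c$ denote positive absolute constants whose values may change. Running time is the number of arithmetic operations.

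## 3. Learnability

The algorithm is given numbers $J_0,v,L,\gamma$ and $\varepsilon\in(0,1/2)$ for which the following conditions hold.

**B1.** There are at most $J_0$ classes and at most $v$ patterns. Patterns have length at most $L$, and $\theta_{jw}\le 1-\gamma$ for all $j,w$.

**B2.** We have $P(K\ge 2J_0)\ge\varepsilon$. Each class satisfies $\pi_j\ge\varepsilon$, $\lambda_j\le1/\varepsilon$ and $\max_w\theta_{jw}\ge\varepsilon$. Any two classes differ by at least $3\varepsilon$ in $\lambda_j$ or in some $\theta_{jw}$.

Condition B2 only fixes a scale. If $K$ is Poisson, the classes are distinct and each uses some pattern, then B2 holds for all small $\varepsilon$.

**Theorem 1.** *Fix $J_0$ and $\gamma>0$. There is a constant $A=A(J_0,\gamma)$ such that, under A2, B1 and B2, the algorithm of Section 4 uses at most $(vL/\varepsilon)^A$ examinees and operations. With probability at least $1-\varepsilon$, it returns $J$ exactly and, up to relabelling of classes, estimates satisfying*
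$$|\hat\pi_j-\pi_j|\le\varepsilon,\qquad|\hat\lambda_j-\lambda_j|\le\varepsilon,\qquad|\hat\theta_{jw}-\theta_{jw}|\le\varepsilon$$
*for every class $j$ and every string $w$.*

The exponent does not depend on the length of patterns or sentences, or on how the patterns overlap. No list of candidate patterns is supplied.

**Corollary 1.** *If, in addition, every nonzero $\theta_{jw}$ is at least $3\varepsilon$, then with probability at least $1-\varepsilon$ the set $\{w:\hat\theta_{jw}>3\varepsilon/2\}$ is exactly the dictionary of class $j$, for every $j$.*

**Corollary 2.** *Consider LTDMs with Poisson $K$ that satisfy A2, have all $\theta_{jw}<1$, and have distinct classes that each use some pattern. Within this family, the law of the data determines all parameters up to relabelling.*

Thus A1, C1 and C2 are not needed in this family. In particular, the fourth simulation setting of Fang and Ying, described there as not identifiable, is identifiable. This qualitative statement can also be derived from results on grouped samples (Vandermeulen and Scott, 2019). The substance of Theorem 1 is its polynomial bound.

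The next theorem shows that both A2 and the order of events are needed for that bound. The *count vector* of a sentence records how often each event occurs.

**Theorem 2.**

*(a) For all large $v$, there are two one-class models with different dictionaries, each having at most $v$ patterns of length at most $v$ and all pattern probabilities equal to $1/2$, whose sentence laws are within $e^{-c\sqrt v}$ in total variation.*

*(b) For all large $d$ and $v=2^d$, there are two one-class models satisfying A2, with the same $v-1$ patterns of length at most $d$, whose pattern probabilities lie in $\{1/4,1/2\}$ and differ at every pattern, but whose count vectors have laws within $v^{-d/5}$ in total variation.*

Give the two models the same $\kappa$ and $\lambda$. By coupling, distinguishing them with probability $2/3$ needs at least $e^{c\sqrt v}/(3\kappa)$ examinees in (a), and at least $v^{d/5}/(3\kappa)$ in (b) if order is discarded. The unordered model of Deng et al. (2014) records only which events occur, so (b) applies to it as well. With order retained, Theorem 1 learns the models in (b) in time polynomial in $v$.

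## 4. Computation

We first consider one class and drop the index $j$. Put
$$\Lambda=\sum_w\theta_w,\qquad W(w)=\theta_w/\Lambda,\qquad P_\emptyset=P(E\text{ is empty}).$$
Let $u=a_1\cdots a_\ell$ be repeat-free, and write $u_{ij}=a_{i+1}\cdots a_j$. Define the following sets of strings.

- $\mathcal A_i$, for $0\le i\le\ell$, consists of the strings that begin with $u_{i\ell}$ followed immediately by one of $a_1,\dots,a_\ell$.
- $\mathcal B_i$, for $0\le i<\ell$, consists of the strings that begin with $u_{i\ell}$. We put $\mathcal B_\ell=\emptyset$.
- $\mathcal C$ consists of the strings that end with $a_\ell$.

The statistics attached to $u$ are
$$g_i=P(E\in\mathcal A_i),\quad f_i=P(E\in\mathcal B_i),\quad\omega=P(E\in\mathcal C),\quad h=P(E\in\mathcal B_0\cap\mathcal C).$$
We also write $\alpha=P(E\text{ begins with }a_1)$ and $s=g_\ell$. Thus $s$ is the probability that the first event of $E$ occurs in $u$.

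By A2, no pattern belongs to $\mathcal A_0$. A sentence in $\mathcal A_0$ must therefore start with a pattern that is a prefix of $u$. Also, $u$ is the only possible pattern in $\mathcal B_0\cap\mathcal C$, and it cannot be used at both ends of a long sentence. These two facts lead to the equations
$$g_0=\sum_{i=1}^\ell W(u_{0i})g_i-W(u)^2+r_1,\tag{1}$$
$$\omega f_0-h=W(u)^2+r_2.\tag{2}$$
The correction terms $r_1$ and $r_2$ are defined in Appendix A, and Lemma 1 gives the precise sense in which the equations hold. Eliminating the square gives
$$\sum_{i=1}^\ell W(u_{0i})g_i=g_0+\omega f_0-h-r_1-r_2.\tag{3}$$
Apart from the corrections, this is a triangular linear system over the prefixes of $u$. Reading all strings backwards gives a *mirror image* of each statistic and equation.

**Example 1.** Let $\mathcal D$ consist of $n$ single events, each with probability $1/2$, and let $u$ be one of them. An empty sentence has probability $2^{-n}$. Here $g_0=0$, so the leading part of (1) is $W(u)\{s-W(u)\}=0$, which has two roots. A sentence that begins with $u$ almost never ends with $u$, so $\omega f_0-h\approx n^{-2}$. Equation (3) selects the correct root $1/n$.

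The tuning parameters are
$$\nu=\frac{c_1\varepsilon}{(vL)^2},\quad\Lambda_0=C_1\log\frac1\nu,\quad\eta=\frac1{\Lambda_0},\quad T=\frac{\Lambda_0}2,\quad\delta=\nu^{C_2/\gamma^2},$$
and a threshold $\omega_*$. The absolute constants $\omega_*,C_1,c_1,C_2$ are chosen in Appendix B.

**Algorithm.** Keep the examinees who have at least $2J_0$ sentences, and split them into two groups.

1. **[Search]** Take one sentence from each examinee in the first group. Let $\mathcal U$ consist of all nonempty repeat-free substrings of the first $L$ events of these sentences.

2. **[Separate classes]** For a sentence $E$, let $Z$ be the vector with the following coordinates in $[0,1]$:
   - for each $u\in\mathcal U$, the indicators of $E=u$ and of the events defining $g_i,f_i,\omega,h$, with their mirror images;
   - the indicator that $E$ is empty, and the scaled length $|E|/(vL)$;
   - $e^{-t}$, where $t$ is the first gap time of $E$, or $0$ if $E$ is empty.

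   Apply Lemma 3 to the second group. This gives $J$, and estimates of each $\pi_j$ and each class mean of $Z$ to within $\delta$. Run the remaining steps for each class, using these estimates.

3. **[Speed]** Estimate $\lambda$ by equating the last coordinate to $(1-P_\emptyset)\lambda/(1+\lambda)$. If $\hat P_\emptyset>\frac12e^{-\Lambda_0/\gamma}$, use Step 4. Otherwise use Steps 5 and 6.

4. **[Short sentences]** For $u\in\mathcal U$, form the strictly upper triangular matrix
$$\hat B_{ij}=\frac{\{\hat P(E=u_{ij})-\delta\}_+}{\hat P_\emptyset+\delta},\qquad 0\le i<j\le\ell.$$
   Let $\hat\varphi$ be the positive part of $[\log(I+\hat B)]_{0\ell}$, and put $\hat\theta_u=\hat\varphi/(1+\hat\varphi)$.

5. **[Long sentences]** Start with $V=0$ and $\xi=1$. While $\xi\ge16\nu$, compute a value $x(u)$ for each $u\in\mathcal U$, in order of increasing length, as follows.
   - (a) If $\hat\omega\ge\omega_*$, solve the mirror image of (1) for the coefficient $W(u)$ in the sum, replacing the term $W(u)^2$ by $V(u)^2$.
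   - (b) Otherwise, if $\hat\alpha\ge\nu$, solve (3) for $W(u)$.
   - (c) Otherwise, put $x(u)=0$.

   In (a) and (b), evaluate the corrections at $V$, use the values $x$ already computed for shorter strings, and clip the answer to $[0,1]$. After each pass, put $V(u)=\{x(u)-\xi/4\}_+$ on $\mathcal U$ and halve $\xi$.

6. **[Rescale]** Put $\hat\theta_u=\hat\Lambda V(u)$, where $\hat\Lambda$ is the estimated mean sentence length divided by $\sum_wV(w)|w|$.

Strings outside $\mathcal U$ receive the estimate zero.

The subtraction of $\xi/4$ keeps $V$ below $W$, so Step 5 never introduces a false pattern when its inputs are accurate. Case (a) is needed because (2) loses its information when almost all patterns end in the same event.

## 5. Discussion

We have shown that an LTDM with repeat-free patterns can be learned in polynomial time, without restrictions on overlap. The lower bounds give two features of the model a statistical meaning. Condition A2, introduced for identifiability, prevents an exponential sample requirement. Recording the order of events can reduce a superpolynomial requirement to a polynomial one.

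There are several limitations. First, the exponent in Theorem 1 is not optimized and depends on $J_0$ and $\gamma$. The algorithm has not been tested numerically, and we prove nothing about the Markov chain proposed by Fang and Ying. Second, we use the given division into sentences. Third, Theorem 2(a) uses patterns with many repeats. We do not know whether polynomial learning remains possible when each event may occur at most twice in a pattern.

## Appendix A: Correction Terms

Fix a repeat-free string $u$ of length $\ell$ and weights $V$ with $0\le V\le\eta$. Vectors and matrices are indexed by $0,\dots,\ell$, and $\mathbf e_j$ is the $j$th unit vector. For $0\le\tau\le T$ we have $\tau V\le1/2$. Define strictly upper triangular matrices by
$$X_{ij}=V(u_{ij}),\qquad\tilde X_{ij}=\frac{X_{ij}}{1-\tau X_{ij}},\qquad Y_{ij}=\tilde X_{ij}^2\qquad(i<j).$$
For a function $G$ of $\tau$, write
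$$\langle G\rangle=\int_0^TG(\tau)\,e^{-\tau}\rho(\tau)\,d\tau,\qquad\rho(\tau)=\prod_w\{1-\tau V(w)\}e^{\tau V(w)}.$$
For $n=0,1$, put
$$A_n=\sum_{k\ge0}\frac{\tau^{k+n}}{(k+n)!}\tilde X^k,\qquad Q_n=\langle A_n\rangle,\qquad q_n=\langle\tau^n\rangle.$$
For a set $\mathcal S$ of strings, let
$$n(\mathcal S)=\sum_{w\in\mathcal S}\frac{\tau V(w)^2}{1-\tau V(w)}.$$
Let $n_{\mathcal A}$ and $n_{\mathcal B}$ be the vectors with entries $n(\mathcal A_i)$ and $n(\mathcal B_i)$, and let $n_{\mathcal C}=n(\mathcal C)$. Define
$$y=\sum_{k\ge1}\frac{\tau^k}{k!}\sum_{j=0}^{k-1}\tilde X^jY\tilde X^{k-1-j}\mathbf e_\ell,\qquad p=\langle A_0n_{\mathcal A}-y\rangle,\qquad p'=\langle A_0n_{\mathcal B}\rangle,$$
$$\beta=Q_0^{-1}(g-p),\qquad\psi=Q_0^{-1}(f-p'),\qquad\mu=\frac{\omega-\langle n_{\mathcal C}\rangle}{q_0},$$
$$H=\Big\langle A_1\big\{(\psi+n_{\mathcal B})(\mu+n_{\mathcal C})-Y\mathbf e_\ell\big\}\Big\rangle_0.$$
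The correction terms are
$$r_1(V)=\big[\{(I-X)Q_0-q_0I\}\beta+(I-X)p\big]_0+X_{0\ell}^2,\qquad r_2(V)=\omega f_0-H-X_{0\ell}^2.$$

All the series are finite because $\tilde X$ is nilpotent. Suppose $V\le W$. Then $V$ has at most $v$ nonzero entries and total mass at most one. Since $T=O(\log(1/\nu))$, the integrands and their derivatives in $\tau$ are bounded by a fixed power of $1/\nu$. Also $Q_0^{-1}$ has bounded row sums, as shown in the proof of Lemma 1. Riemann sums therefore evaluate $r_1$ and $r_2$ to within $\nu^5$ in polynomial time.

## Appendix B: Proofs

We use three lemmas, which are proved at the end of this appendix. The first is the main technical step.

**Lemma 1.** *Consider one class satisfying A2 with $\Lambda\ge\Lambda_0$, and let $C_1$ be large enough. Let $u$ be repeat-free, and suppose that $0\le V\le W$ and $\|W-V\|_\infty\le\xi$.*

*(i) With $r_1(W)$ and $r_2(W)$ as corrections, equations (1) and (2) hold up to an error $C\nu^5$.*

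*(ii) $|r_1(V)-r_1(W)|\le C\eta s\xi$ and $|r_2(V)-r_2(W)|\le C(\eta s+\omega\alpha)\xi$.*

*(iii) Changing each coordinate of $g,f,\omega$ by at most $\nu^5$ changes $r_1(V)$ and $r_2(V)$ by at most $C\nu^5$.*

**Lemma 2.** *Let $0<s_1\le\dots\le s_\ell\le1$. Suppose that nonnegative numbers $\sigma',\sigma'',\Delta_1,\dots,\Delta_\ell$ satisfy*
$$s_j\Delta_j\le\sigma's_j+\sigma''s_1+\sum_{i<j}(s_{i+1}-s_i)\Delta_i\qquad(1\le j\le\ell).$$
*Then $\Delta_\ell\le\sigma'\{1+\log(1/s_1)\}+2\sigma''$.*

**Lemma 3.** *Fix $J_0$. Suppose each examinee has one of $J\le J_0$ classes, with probabilities $\pi_j\ge\varepsilon$, and supplies $2J_0$ vectors in $[0,1]^M$. Given class $j$, the vectors are independent with mean $z_j$. Suppose $\|z_j-z_{j'}\|_\infty>\delta$ for $j\ne j'$, where $\delta\le\varepsilon$. With a number of examinees and operations polynomial in $M/\delta$, one can find $J$, and all $\pi_j$ and $z_j$ to within $\delta$, with probability at least $1-\varepsilon/2$.*

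The following deterministic statement describes Steps 3–6.

**Proposition 1.** *Consider one class satisfying A2 and B1, with $\lambda\le1/\varepsilon$ and $\max_w\theta_w\ge\varepsilon$. Suppose that $\mathcal U$ contains every $w$ with $\theta_w\ge\nu$. Given any vector within $\delta$ of the mean of $Z$ in each coordinate, Steps 3–6 estimate $\lambda$ and every $\theta_w$ to within $\varepsilon$, in time polynomial in $|\mathcal U|$ and $1/\delta$.*

**Proof of Proposition 1.** Take $C_2$ large enough that $\delta\le\min\{\nu^5,e^{-\Lambda_0/\gamma}/4\}$. Since $1-P_\emptyset\ge\varepsilon$ and $\lambda\le1/\varepsilon$, the error in $\hat\lambda$ is at most $C\delta/\varepsilon^3\le\varepsilon$. Strings outside $\mathcal U$ have $\theta_w<\nu\le\varepsilon$. Finally, B1 gives
$$e^{-\Lambda/\gamma}\le P_\emptyset\le e^{-\Lambda}.\tag{4}$$

For a vector or matrix, $|\cdot|_1$ denotes the sum and $|\cdot|_\infty$ the maximum of the absolute values of its entries. Every strictly upper triangular matrix $N$ satisfies
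$$|N^k|_1\le|N|_1^k/k!.\tag{5}$$
Indeed, an increasing path uses distinct entries, and a set of entries forms at most one such path.

*Short sentences.* If Step 4 is used, then $P_\emptyset\ge e^{-\Lambda_0/\gamma}/4$. Put $\varphi_w=\theta_w/(1-\theta_w)$ and $b=\sum_w\varphi_w$. By (4), $b\le C\Lambda_0/\gamma^2$.

For $u\in\mathcal U$, let $\Phi_{ij}=\varphi_{u_{ij}}$ for $i<j$, and let $B=e^\Phi-I$. The pieces in any separation of a repeat-free string are distinct. Hence
$$B_{ij}=P(E=u_{ij})/P_\emptyset\quad(i<j),\qquad|\Phi|_1\le b.$$
By construction, $0\le\hat B\le B$ entrywise and $|B-\hat B|_\infty\le4\delta/P_\emptyset^2$.

For $1\le k\le n$, the coefficient of $z^n$ in $(e^z-1)^k$ is at most $k^n/n!\le e^n$. So (5) gives
$$1+\sum_{k\ge1}|B^k|_1\le1+\sum_{n\ge1}\frac{n(eb)^n}{n!}\le e^{6b}.$$
The same bound holds for $\hat B$. Now use
$$B^k-\hat B^k=\sum_{i=0}^{k-1}B^i(B-\hat B)\hat B^{k-1-i}$$
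in the finite series for the logarithm. This yields
$$|\Phi-\log(I+\hat B)|_\infty\le4e^{12b}\delta/P_\emptyset^2\le e^{C\Lambda_0/\gamma^2}\delta.$$
The last quantity is at most $\varepsilon$ for large $C_2$. The map $\varphi\mapsto\varphi/(1+\varphi)$ is 1-Lipschitz on $[0,\infty)$, which completes this case.

*Long sentences.* If Step 5 is used, then $P_\emptyset\le e^{-\Lambda_0/\gamma}$. By (4), $\Lambda\ge\Lambda_0$, and so $W\le\eta$. We prove by induction that
$$0\le V\le W,\qquad\|W-V\|_\infty\le\xi.\tag{6}$$
This holds initially. Suppose it holds with $\xi\ge16\nu$. Since $W<\nu$ outside $\mathcal U$, it suffices to show that $|x(u)-W(u)|\le\xi/4$ on $\mathcal U$.

In case (c), inequality (9) below gives $W(u)\le2\alpha\le4\nu\le\xi/4$.

In case (a), every suffix of $u$ is also in case (a). Let $\Delta_j$ be the error of $x$ at the suffix of length $j$. Let $s_j$ be the probability that $E$ ends in one of the events of that suffix, so that $s_1\ge\omega_*/2$. In the mirror image of (1) for this suffix, the coefficient $g_j$ equals $s_j$, and $g_i\le s_{i+1}-s_i$ for $1\le i<j$.

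Subtract the true equation from the one that was solved. Clipping can only reduce the error. All values of $x$ and $W$ lie in $[0,1]$, so using estimated statistics costs at most $CL\nu^5\le C\nu^4$. Also $|V(u)^2-W(u)^2|\le2\eta\xi$. Lemma 1 therefore gives
$$s_j\Delta_j\le\sum_{i<j}(s_{i+1}-s_i)\Delta_i+C\eta\xi+C\nu^4.$$
By Lemma 2, every string in case (a) has error at most
$$C_*(\eta+\nu^2)\xi,\tag{7}$$
where $C_*$ denotes a constant depending only on $\omega_*$.

In case (b), let $\Delta_j$ be the error at the prefix $u_{0j}$. Let $s_j$ be the probability that $E$ begins with one of $a_1,\dots,a_j$, so that $s_1\ge\nu/2$. Each prefix is in case (a) or (b). A prefix in case (b) has $\omega\le2\omega_*$ and $\alpha=s_1$. The same subtraction, applied to (3), gives
$$s_j\Delta_j\le\sum_{i<j}(s_{i+1}-s_i)\Delta_i+C(\eta s_j+\omega_*s_1)\xi+C\nu^4.$$
Here $\nu^4\le2\nu^2s_j\xi$. Prefixes in case (a) satisfy (7). Thus Lemma 2 applies with $\sigma'=C_*(\eta+\nu^2)\xi$ and $\sigma''=C\omega_*\xi$, and
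$$\Delta_\ell\le\Big[C_*(\eta+\nu^2)\{1+\log(2/\nu)\}+C\omega_*\Big]\xi.$$
First choose $\omega_*$ so that the last term in brackets is at most $1/8$. Since $\eta=1/\{C_1\log(1/\nu)\}$, the first term is at most $1/8$ for large $C_1$ and small $c_1$. This also bounds (7) by $\xi/4$, and proves (6).

Step 5 stops after $O(\log(1/\nu))$ passes with $\|W-V\|_\infty\le16\nu$. The mean sentence length equals $\Lambda\sum_wW(w)|w|$ and is at most $vL$. Moreover,
$$\sum_wW(w)|w|\ge1,\qquad0\le\sum_w\{W(w)-V(w)\}|w|\le16vL\nu.$$
Hence Step 6 has error at most $C(vL)^2\nu\le\varepsilon$ for small $c_1$. The bound on running time follows from Appendix A. ∎

**Proof of Theorem 1.** Retaining an examinee is independent of the class and the sentences, and has probability at least $\varepsilon$. Polynomially many examinees therefore fill both groups, except with probability $\varepsilon/4$.

Suppose $\theta_{jw}\ge\nu$ for some $j$. A sampled sentence begins with $w$ with probability at least $\pi_j\theta_{jw}/v\ge\varepsilon\nu/v$. A first group of size $\lceil(v/\varepsilon\nu)\log(4v/\varepsilon)\rceil$ thus places all such patterns in $\mathcal U$, except with probability $\varepsilon/4$. Condition on such a set $\mathcal U$. Its size and the dimension of $Z$ are polynomial in $vL/\varepsilon$.

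Let $z_j$ be the mean of $Z$ in class $j$. Suppose that $\|z_j-z_{j'}\|_\infty\le\delta$ for two different classes. By Proposition 1, the output of Steps 3–6 on input $z_j$ would be within $\varepsilon$ of the parameters of both classes. This contradicts B2. Hence Lemma 3 applies, and Proposition 1 converts its output into the stated estimates. ∎

**Proof of Corollaries 1 and 2.** Corollary 1 is immediate. For Corollary 2, take two models with the same law. They have the same $\kappa$, and they satisfy B1 and B2 with common bounds for all small $\varepsilon$. The output of the algorithm has the same law under both, so with positive probability it is within $\varepsilon$ of both. Let $\varepsilon\to0$. ∎

**Proof of Theorem 2.** (a) Let $n=\lfloor v/2\rfloor$. For $S\subset\{n+1,\dots,2n\}$, take the patterns $a^k$ with $k\in\{1,\dots,n\}\cup S$, each with probability $1/2$. A sentence is determined by its length, whose characteristic function is
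$$\chi_S(t)=\prod_k\frac{1+e^{ikt}}2.$$

For $1/(2n)\le|t|\le\pi$, we have $\sum_{k\le n}\sin^2(kt/2)\ge cn$. If $|t|\ge2\pi/n$, this follows from $|\sum_{k\le n}\cos kt|\le\pi/|t|\le n/2$. Otherwise, use $|\sin(kt/2)|\ge k|t|/\pi$ for $k\le n/2$. Thus $|\chi_S(t)|\le e^{-cn}$ on this range.

Put $R=\lfloor\sqrt n/2\rfloor$ and $m_r(S)=\sum_{k\in S}(k/2n)^r\in[0,n]$. Divide $[0,n]^R$ into cubes of side $2^{-R}$. For large $n$, there are at most $(n2^R+1)^R<2^n$ cubes. Hence two different sets $S,S'$ satisfy $|m_r(S)-m_r(S')|\le2^{-R}$ for $1\le r\le R$.

The function $\log\{(1+e^{ix})/2\}$ is analytic for $|x|<\pi$, so its $r$th Taylor coefficient is at most $C2^{-r}$ in modulus. For $|t|\le1/(2n)$, it follows that
$$|\chi_S(t)-\chi_{S'}(t)|\le|\log\chi_S(t)-\log\chi_{S'}(t)|\le Cn2^{-R}.$$
Each length has at most $4n^2$ possible values. Fourier inversion bounds the total variation distance by $Cn^2(n2^{-R}+e^{-cn})\le e^{-c\sqrt v}$.

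(b) Use the nonempty subsets $w$ of $\{1,\dots,d\}$, written in increasing order. In the first model, put $\theta_w=1/2$ for even $|w|$ and $\theta_w=1/4$ for odd $|w|$. In the second, exchange these values. With $t(w)=\sum_{i\in w}t_i$, the count vectors have characteristic functions
$$\chi_\pm(t)=\prod_w\big(1-\theta_w+\theta_we^{it(w)}\big),\qquad t\in[-\pi,\pi]^d.$$
Each factor has squared modulus at most $1-\frac34\sin^2\{t(w)/2\}$. For $i\notin w$,
$$\sin^2\frac{t(w)}2+\sin^2\frac{t(w)+t_i}2\ge\frac12\sin^2\frac{t_i}2.$$
Pairing $w$ with $w\cup\{i\}$ gives $|\chi_\pm(t)|\le\exp(-c2^d|t|_\infty^2)$.

Put $\varrho=2^{-0.49d}$ and $G(x)=\log(\frac12+\frac12e^{ix})-\log(\frac34+\frac14e^{ix})$. For $|t|_\infty\le\varrho$,
$$\log\chi_+(t)-\log\chi_-(t)=\sum_w(-1)^{|w|}G(t(w)).$$
Since $G(0)=0$, this is a $d$-fold finite difference. Cauchy's estimate gives $|G^{(d)}|\le C\,d!$ on $[-1,1]$, so the difference is at most $C\,d!\,\varrho^d$.

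The count vectors take at most $2^{d^2}$ values. By Parseval's identity and the Cauchy–Schwarz inequality, their total variation distance is at most
$$2^{d^2/2}\big\{C\,d!\,\varrho^{3d/2}+2\exp(-c2^{0.02d})\big\}\le2^{-d^2/5}$$
for large $d$. ∎

**Proof of Lemma 1.** We first derive the equations and then bound the corrections.

*Step 1: arrival times.* Give each pattern with $W(w)>0$ an independent arrival time, uniform on $[0,1/W(w)]$. Concatenating the patterns that arrive by time $\Lambda$, in order of arrival, produces a sentence of the model.

For distinct patterns $x_0,\dots,x_k$, the probability that they arrive first, in this order, and all by time $T$, is
$$\Big\langle\frac{\tau^k}{k!}\prod_{i=0}^k\frac{W(x_i)}{1-\tau W(x_i)}\Big\rangle,\tag{8}$$
with brackets evaluated at $V=W$. Here we used $\sum_wW(w)=1$, which gives $e^{-\tau}\rho=\prod_w\{1-\tau W(w)\}$.

This product is at least $1-\tau$, so $w$ is the first pattern with probability at least $W(w)/2$. Consequently, for every event $a$,
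$$\sum_{w\text{ begins with }a}W(w)\le2P(E\text{ begins with }a).\tag{9}$$
The mirror image also holds.

*Step 2: equations at $V=W$.* Let $\beta_i^*$, $\psi_i^*$ and $\mu^*$ be the total $W$-masses of $\mathcal A_i$, $\mathcal B_i$ and $\mathcal C$. We claim that, up to an error $\nu^5$ in each coordinate,
$$\begin{aligned}
g&=\langle A_0(\beta^*+n_{\mathcal A})-y\rangle,\qquad f=\langle A_0(\psi^*+n_{\mathcal B})\rangle,\qquad\omega=\langle\mu^*+n_{\mathcal C}\rangle,\\
h&=\big\langle A_1\{(\psi^*+n_{\mathcal B})(\mu^*+n_{\mathcal C})-Y\mathbf e_\ell\}\big\rangle_0.
\end{aligned}\tag{10}$$

A sentence in $\mathcal A_i$ starts with $k\ge0$ whole patterns that spell some $u_{ij}$, followed by a pattern in $\mathcal A_j$. The whole patterns are automatically distinct. The final pattern can coincide with one of them only when $j=\ell$, and each of them then belongs to $\mathcal A_\ell$. Summing (8) gives the formula for $g$, where $y$ removes exactly these coincidences. The same argument gives $f$, with no coincidences.

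For $\omega$ and $h$, exchangeability allows us to replace the last pattern of the sentence by the next unused pattern from the start. That pattern must lie in $\mathcal C$. Among the patterns covering $u$, only the final one can lie in $\mathcal C$. By A2, it does so exactly when it equals $u_{j\ell}$. The term $Y\mathbf e_\ell$ removes this coincidence.

These calculations omit the outcomes on which a required pattern arrives after time $T$ or does not exist. Put $N=\lfloor T/4\rfloor$. On such an outcome, either fewer than $N+2$ patterns arrive by time $T$, or the first $N$ patterns spell a prefix of the relevant string $u_{i\ell}$. The number of arrivals has mean $T$, so the first event has probability at most $e^{-T/8}$ by Chernoff's bound. The second has probability at most $1/N!$, because at most one ordering of a given set of patterns can spell such a prefix. For large $C_1$, twice the sum of these bounds is below $\nu^5$. This proves (10).

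*Step 3: rules for perturbations.* For a quantity $F$ depending on the weights, let $\partial F=F(V)-F(W)$. For a vector or scalar $z$, put
$$\|z\|=\max\{|a^\top z|:\ |a|_1\le1,\ |a|_\infty\le\eta\}.$$
Thus $\|z\|\le\min(|z|_\infty,\eta|z|_1)$, and $\|z\|=\eta|z|$ for a scalar. We use the following terminology, where bounds on size must hold at both $V$ and $W$.

- A vector or scalar $z$ has *order* $\vartheta$ if $|z|_1\le C\vartheta$ and $\|\partial z\|\le C\vartheta\xi$.
- A strictly upper triangular matrix $N$ has *order* $\vartheta$ if $|N|_1\le C\vartheta$, $|N|_\infty\le C\vartheta\eta$ and $|\partial N|_\infty\le C\vartheta\xi$.

For functions of $\tau$, the constants may grow like $Ce^{C\sqrt\tau}$. This growth is preserved by products and is integrable against $e^{-\tau}$. The product rule gives two facts.

**(R1)** Orders multiply under multiplication by a scalar, and in matrix–matrix and matrix–vector products.

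**(R2)** An entry of a vector of order $\vartheta$ has order $\vartheta$. An entry of a matrix of order $\vartheta$ has order $\eta\vartheta$. If $N$ has order $\vartheta$ and $z$ has order $\vartheta'$, each entry of $Nz$ has order $\eta\vartheta\vartheta'$.

To check the last assertion, note that $|(Nz)_i|\le|N|_\infty|z|_1$ and
$$|\partial(Nz)_i|\le|\partial N|_\infty|z|_1+C\vartheta\|\partial z\|\le C\vartheta\vartheta'\xi.$$
By (5) and telescoping, the $k$th power of a matrix of order $1$, whose constant does not depend on $\tau$, has order $1$ with constant $C^k/k!$. This controls all the series below uniformly in $\ell$.

*Step 4: basic orders.* The substrings of $u$ are distinct, so $X$ and $\tilde X$ have order $1$, with constants independent of $\tau$. The function $x\mapsto\tau x^2/(1-\tau x)$ is at most $2\tau x^2$, and its derivative is at most $8\tau x$. Hence $\tilde X-X$ has order $\eta$. Next, $0\le1-\rho\le\tau^2\eta$ and $|\partial\rho|\le2\tau^2\xi$, so $\rho-1$ has order $\eta$. Also
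$$\int_T^\infty\frac{\tau^k}{k!}e^{-\tau}d\tau\le2^{k+1}e^{-T/2}\le C2^k\eta.$$
It follows that, for $n=0,1$,
$$Q_n=q_nI+(X+X^2+\cdots)+N_n,\tag{11}$$
where $q_n-1$ and $N_n$ have order $\eta$.

The function $(1-x)e^x$ is decreasing, so $\rho(V)\ge\rho(W)$ and $q_0\ge1/2$. Summing the Neumann series with (5), we find that $Q_0^{-1}-q_0^{-1}I$ has order $1$. In particular, $Q_0^{-1}$ has bounded row sums.

The fixed vectors $g$ and $f$ have order $s$, and $f_0\le\alpha$. By (9):

- $n_{\mathcal A}$ and $n_{\mathcal B}$ have order $\eta s$;
- $n(\mathcal B_0)$ has order $\eta\alpha$, and $n_{\mathcal C}$ has order $\eta\omega$;
- $Y\mathbf e_j$ has order $\eta m_j$, where $m_j=\sum_{i<j}W(u_{ij})$ and $\sum_jm_j\le2s$.

For $k\ge1$, the identity
$$Y\tilde X^k\mathbf e_\ell=\sum_j(\tilde X^k)_{j\ell}\,Y\mathbf e_j$$
shows, by (R2), that this vector has order $\eta^2s$. Thus $y$ has order $\eta s$, and $y_0-\tau Y_{0\ell}$ has order $\eta^2s$. The scalar $X_{0\ell}^2$ has order $\eta s$, and $(1-\tau X_{0\ell})^{-2}-1$ has order $\eta$. Hence
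$$\langle\tau Y_{0\ell}\rangle-X_{0\ell}^2\quad\text{has order }\eta^2s.\tag{12}$$
Finally, $p$ and $p'$ have order $\eta s$, the vectors $\beta$ and $\psi$ have order $s$, and $\mu-\omega$ has order $\eta\omega$.

*Step 5: parts (i) and (iii).* By (10) and the bound on $Q_0^{-1}$, the values of $\beta,\psi,\mu$ at $W$ are within $C\nu^5$ of $\beta^*,\psi^*,\mu^*$ in each coordinate. The definition of $r_1$ gives the identity
$$[(I-X)g]_0+X_{0\ell}^2-r_1=q_0\beta_0.$$
Since $\beta_0^*=0$ by A2, this proves (1) with the stated error. Likewise $|H(W)-h|\le C\nu^5$, which proves (2).

For (iii), a change of $\nu^5$ in the statistics changes each coordinate of $\beta,\psi,\mu$ by at most $C\nu^5$. The corrections are affine in each of $\beta,\psi,\mu,\omega,f_0$, with coefficients whose absolute sums are bounded.

*Step 6: part (ii).* By A2, $n(\mathcal A_0)=0$. So $(A_0n_{\mathcal A})_0=\{(A_0-I)n_{\mathcal A}\}_0$ has order $\eta^2s$ by (R2). Together with (12), this shows that $p_0+X_{0\ell}^2$ has order $\eta^2s$. So does $(Xp)_0$. By (11),
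$$(I-X)Q_0-q_0I=-(q_0-1)X+(I-X)N_0$$
has order $\eta$. The zeroth entry of its product with $\beta$ therefore has order $\eta^2s$. Hence $r_1$ has order $\eta^2s$, which gives $|\partial r_1|\le C\eta s\xi$.

For $r_2$, put $\vartheta=\eta\omega\alpha+\eta^2s$. By (R2), both $p_0'$ and $(A_1n_{\mathcal B})_0$ have order $\eta\alpha+\eta^2s$. Both $\psi_0$ and $\{A_1(\psi+n_{\mathcal B})\}_0$ have order $\alpha+\eta s$. By (12) and (R2), $\langle A_1Y\mathbf e_\ell\rangle_0-X_{0\ell}^2$ has order $\eta^2s$. Write $\mu+n_{\mathcal C}$ as $\omega$ plus a scalar of order $\eta\omega$. Then
$$H+X_{0\ell}^2=\omega(Q_1\psi)_0+\text{a term of order }\vartheta.$$
Since $f=Q_0\psi+p'$,
$$\omega f_0=\omega(Q_0\psi)_0+\text{a term of order }\vartheta.$$
By (11), the difference of the two leading terms is
$$\omega\big[(q_0-q_1)\psi_0+\{(N_0-N_1)\psi\}_0\big],$$
which also has order $\vartheta$. Hence $|\partial r_2|\le C\vartheta\xi/\eta=C(\omega\alpha+\eta s)\xi$. ∎

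**Proof of Lemma 2.** Put $\Psi_j=\sum_{i<j}(s_{i+1}-s_i)\Delta_i$ and $\sigma_j=\sigma'+\sigma''s_1/s_j$. Then $\Delta_j\le\sigma_j+\Psi_j/s_j$, and so
$$\frac{\Psi_{j+1}}{s_{j+1}}\le\frac{\Psi_j}{s_j}+\sigma_j\frac{s_{j+1}-s_j}{s_{j+1}}.$$
Sum over $j<\ell$, using $\Psi_1=0$ and
$$\sum_j\frac{s_{j+1}-s_j}{s_{j+1}}\le\log\frac1{s_1},\qquad\sum_j\frac{s_1(s_{j+1}-s_j)}{s_js_{j+1}}\le1.$$
Adding $\sigma_\ell\le\sigma'+\sigma''$ gives the result. ∎

**Proof of Lemma 3.** Constants in this proof may depend on $J_0$. Draw $\zeta$ uniformly from $[0,1/M]^M$, and put $y_j=\zeta^\top z_j\in[0,1]$. Each difference $y_j-y_{j'}$ has density at most $M/\delta$. Except with probability $\varepsilon/4$, the $y_j$ are therefore at least $\sigma=\varepsilon\delta/(8J_0^2M)$ apart.

Products over different vectors from one examinee give bounded unbiased estimators of
$$\sum_j\pi_jy_j^k\quad(k\le2J_0),\qquad\sum_j\pi_jy_j^kz_j\quad(k<J_0).$$
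By Hoeffding's inequality, a number of examinees polynomial in $M/(\varepsilon\delta')$ estimates all of these to within $\delta'$, except with probability $\varepsilon/4$.

Search a grid of mesh $\delta'$ for at most $J_0$ nodes $y_i'\in[0,1]$, at least $\sigma/2$ apart, with weights in $[\varepsilon/2,1]$, whose moments of orders $0,\dots,2J_0$ match the estimates to within $C\delta'$. For small $\delta'$, rounding the true values gives a solution. The search takes time polynomial in $1/\delta'$.

Integrate $\prod_i(y-y_i')^2$ and $\prod_j(y-y_j)^2$ against the true and the fitted measures. This shows that every node of either measure is within
$$r=(C\delta'/\varepsilon)^{1/(2J_0)}$$
of a node of the other. If $r<\sigma/4$, the matching is a bijection. Thus $J$ is found, and we may label the nodes so that $|y_i-y_i'|\le r$.

Let $P_i$ be the Lagrange polynomials for the fitted nodes. Their coefficients have absolute sum at most $(4/\sigma)^{J_0}$. The estimated moments therefore give
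$$\sum_j\pi_jP_i(y_j)\,(1,z_j)=\pi_i(1,z_i)+O(\sigma^{-J_0}r)$$
with an additional error $O(\sigma^{-J_0}\delta')$. Take $\delta'$ to be a sufficiently small constant times a sufficiently high fixed power of $\sigma$. Since $\pi_i\ge\varepsilon$, this yields $\pi_i$ and $z_i$ to within $\delta$. ∎
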